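# Errors Hide Below the Gate: Limits of Hard Preference Calibration with Resampled Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard Preference Calibration (HPC) adds a pairwise verifier loss to on-policy distillation and switches it off on pairs that the teacher already ranks correctly. We determine how much this can gain when the pairs are resampled from the student. We treat one prompt, an unrestricted student and the sequence-level KL objective.

Let $\alpha$ be the teacher's accuracy and let $\Lambda=\lambda K(K-1)/L$, for correction weight $\lambda$, $K$ rollouts and minimum trajectory length $L$. Suppose the teacher's scores on correct trajectories, lowered by the gate margin, stochastically dominate its scores on incorrect ones. Then every stationary point has error at least

$$-\frac1\Lambda\log\big(\alpha+(1-\alpha)e^{-\Lambda}\big).$$

At the default thresholds, this is the exact infimum for $K=2$, and it is asymptotically exact as $\Lambda\to\infty$ for every fixed $K$. No correction of the same maximum strength that stays silent on correctly ranked groups can beat the bound by more than a factor of three.

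For equal-length trajectories we prove three further results. Deleting the gate and the hinge makes the error exponentially small in $\Lambda$. For an arbitrary teacher, a scalar equation built from its ROC curve bounds the error on both sides. With a zero-margin gate and a teacher that ranks very well, small label noise creates an error floor throughout an explicit range of $\lambda$.

## 1 Introduction

On-policy distillation (OPD) trains a student to match a teacher on the student's own rollouts. When a verifier is available, it can reveal pairs in which the teacher prefers a wrong answer to a right one. HPC (Anonymous, 2026) penalises such pairs through a hinge loss. A reliability gate removes the penalty when the teacher ranks the pair correctly by a margin.

The analysis of HPC fixes a set of pairs. If the loss is positive at the teacher, it bounds the error of every interior stationary point by $\beta/(\beta+\alpha e^{\kappa})$, where $\beta=1-\alpha$. The certificate $\kappa>0$ is $\lambda$ times a quantity that depends on the stationary point. This leaves open how large $\kappa$ can be for the training algorithm, which draws fresh pairs at every step. A plain correctness reward achieves a $\kappa$ that grows linearly in $\lambda$.

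We show that the gate can reduce this growth from linear to logarithmic. An incorrect trajectory is penalised only when its group contains a correct trajectory with a comparable or lower teacher score. Errors that the teacher finds least plausible seldom meet such a partner. They escape correction, while distillation keeps their probability in place. Our contributions are as follows.

- **A sharp lower bound.** Under the dominance condition in the abstract, the error is at least $\beta/(1+\Lambda)$, so $\kappa\le\log(1+\Lambda/\alpha)$. We give the optimal form of this bound and construct teachers that approach it (Theorems 1 and 2, Corollary 1).
- **Two-sided bounds for every teacher.** With equal lengths, one scalar equation gives the error up to constant factors, a constant rescaling of $\Lambda$ and an explicit shift of the margin. The constants depend only on $\alpha$ and $K$ (Theorem 3).
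- **Limits on two remedies.** Under the dominance condition, redesigning the correction beats the bound by at most a factor of three, if it remains bounded and silent on correctly ranked groups (Theorem 4). Raising $\lambda$ can make the student worse than the teacher under arbitrarily small label noise, for a zero-margin gate and a teacher that ranks well enough (Theorem 5).

## 2 Related Work

**On-policy distillation with verifiers.** Agarwal et al. (2024) and Gu et al. (2024) developed OPD for language models. Akhondzadeh et al. (2026) use verifier rewards to gate the distillation loss. Lin et al. (2026) give a one-token example in which a verifier-aware student outperforms its teacher. Yao et al. (2026) bound the student–teacher Pass@$k$ gap in terms of KL error. The closest result to ours is the fixed-pair upper bound of Anonymous (2026), and we adopt its description of a stationary point as an exponential tilt of the teacher. We know of no earlier lower bound on the error left by its gate.

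**Binary rewards.** Mroueh (2025) reduces KL-regularised group policy optimisation to a recursion for the success probability. Rad et al. (2026) find, in a bandit model, that noise in a better-than-chance verifier slows learning without changing its limit. In both analyses, rewards depend on a trajectory only through its correctness. The HPC correction also depends on its rank under the teacher.

**Rank-based equilibria.** For two rollouts and a slack hinge, the stationary point is a regularised equilibrium of a preference game (Munos et al., 2023), that is, a logit equilibrium (McKelvey and Palfrey, 1995). Turning a rank-based logit equilibrium into a differential equation for its distribution function is a known technique, used by Anderson, Goeree and Holt (1998) for all-pay auctions. Bayraktar and Zhang (2019) explicitly solve a related mean-field ranking game. We use the technique in the form of two coupled differential inequalities, which hold for every group size and for unequal lengths.

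## 3 Main Results

### 3.1 Preliminaries

**Setup.** Fix a prompt with finitely many trajectories, split into nonempty correct and incorrect classes $\mathcal P$ and $\mathcal N$. The letters $p$ and $n$ denote members of these classes. The teacher $t$ has full support, accuracy $\alpha=t(\mathcal P)$ and error $\beta=1-\alpha$. The student $\pi$ is any distribution with full support, and $\mathrm{Err}(\pi)=\pi(\mathcal N)$. A trajectory $y$ of length $L_y$ has scores $T_y=(\log t_y)/L_y$ and $S_y=(\log\pi_y)/L_y$.

**The correction.** Fix $\rho_T\in[1/2,1)$ and $\rho_S\in(1/2,1)$, and put $m_T=\operatorname{logit}\rho_T$ and $m_S=\operatorname{logit}\rho_S$. The defaults give $m_T=m_S\approx0.08$. With $\sigma$ the sigmoid, the gate is

$$w_{pn}=[\rho_T-\sigma(T_p-T_n)]_+ .$$

Call a pair *open* if $w_{pn}>0$, or equivalently if $T_p-T_n<m_T$.

HPC draws $Y_1,\dots,Y_K$ independently from $\pi$, where $K\ge2$. Its loss is the $w$-weighted average of $[m_S-S_p+S_n]_+$ over the correct–incorrect pairs in the group. The loss is zero if no pair is open.

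With the samples held fixed, the negative subgradient is $\sum_kA_k\nabla S_{Y_k}$, where

$$A_k=\pm\frac{\sum_{\text{pairs containing rollout }k}w_{pn}\,\xi_{pn}}{\sum_{\text{all pairs in the group}}w_{pn}}\in[-1,1].$$

The sign is positive for a correct rollout and negative otherwise, and $0/0=0$. The hinge multiplier $\xi_{pn}$ is $1$ if $S_p-S_n<m_S$, is $0$ if $S_p-S_n>m_S$, and lies in $[0,1]$ at equality.

**Stationary points.** Let $\lambda>0$. We call $\pi$ *stationary* if, for some choice of hinge multipliers, the expected update

$$\nabla D_{\rm KL}(\pi\|t)-\lambda\,\mathbb E\sum_kA_k\nabla S_{Y_k}$$

is normal to the simplex. Coordinate by coordinate, this says

$$\pi_y=\frac{t_ye^{\phi_y}}Z,\qquad \phi_y=\frac{\lambda K}{L_y}\,\mathbb E[A_1\mid Y_1=y],\tag{1}$$

where $Z$ is the normaliser. Stationary points exist (Appendix A.1). We write

$$L=\min_yL_y,\qquad \eta=\frac{\lambda K}L,\qquad \Lambda=(K-1)\eta .$$

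We say that the *hinge is slack* if all lengths equal $L$ and every open pair satisfies $T_p-T_n<m_S-2\eta/L$. In that case $\xi_{pn}=1$ on every open pair.

**Tail accuracy.** Given a margin $\mu$, assign the value $T_p-\mu$ to each correct trajectory and $T_n$ to each incorrect one. List the trajectories by increasing value, putting incorrect ones first in a tie. Thus $p$ precedes $n$ exactly when $T_p-T_n<\mu$.

Lay this list along $[0,1]$, giving $y$ an interval of length $t_y$. Let $r$ be the indicator of the correct intervals, and put

$$R_\mu(x)=\int_0^xr .$$

Then $R_\mu(x)/x$ is the teacher's accuracy on its lowest-ranked fraction $x$ of outputs.

The *dominance condition* says that $T_p-m_T$ stochastically dominates $T_n$, when $p$ and $n$ are drawn from the teacher conditioned on their classes. It implies $R_{m_T}(x)\le\alpha x$ for all $x$ (Appendix A.1).

### 3.2 A Sharp Lower Bound

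For $\gamma\in(0,1)$, define

$$\ell(\gamma,\Lambda)=-\frac1\Lambda\log\big(\gamma+(1-\gamma)e^{-\Lambda}\big).$$

**Theorem 1 (A lower bound on generation error).** *Suppose $R_{m_T}(x)\le\gamma x+\delta$ on $[0,1]$, with $\gamma\in(0,1)$ and $\delta\ge0$. For any $K\ge2$, any $\lambda>0$ and any lengths, every stationary point satisfies*

$$\mathrm{Err}(\pi)\ge-\frac1\Lambda\log\Big(\gamma+(1-\gamma)e^{-\Lambda}+\frac{\Lambda\delta}\alpha\Big).$$

*In particular, the dominance condition gives $\mathrm{Err}(\pi)\ge\ell(\alpha,\Lambda)\ge\beta/(1+\Lambda)$.*

**Remark.** Under dominance, any guarantee $\mathrm{Err}(\pi)\le\beta/(\beta+\alpha e^\kappa)$ must have $\kappa\le\log(1+\Lambda/\alpha)$. Likewise, $\text{Pass@}k=1-\mathrm{Err}(\pi)^k$ is at most $1-\ell(\alpha,\Lambda)^k$.

**Theorem 2 (Tail accuracy determines the error).** *Assume the hinge is slack, and let $\gamma\in(0,1)$.*

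*(a) If $K=2$ and $|R_{m_T}(x)-\gamma x|\le\delta$ on $[0,1]$, every stationary point satisfies*

$$\big|e^{-\Lambda\,\mathrm{Err}(\pi)}-\gamma-(1-\gamma)e^{-\Lambda}\big|\le\Lambda\delta/\alpha .$$

*(b) Fix $K\ge2$, $\gamma$ and $x_0\in(0,1]$. Take any sequence of instances and stationary points for which $\Lambda\to\infty$ and $\Lambda\sup_{x\le x_0}|R_{m_T}(x)-\gamma x|\to0$. Then*

$$\Lambda\cdot\mathrm{Err}(\pi)\longrightarrow\log(1/\gamma).$$

**Remark.** The overall accuracy $\alpha$ does not appear in (b). The limit depends only on the teacher's accuracy on an arbitrarily small fixed fraction of its lowest-ranked outputs.

**Corollary 1 (Optimality).** *Suppose $m_T\le m_S$ and $m_T<\log2$, as at the defaults. Fix $\alpha$, $K$ and $\Lambda$, and let $L$ vary with $\lambda=\Lambda L/(K(K-1))$. Consider the infimum of the stationary error over teachers of accuracy $\alpha$ that satisfy the dominance condition. It equals $\ell(\alpha,\Lambda)$ for $K=2$. For every fixed $K$, it is $(1+o(1))\log(1/\alpha)/\Lambda$ as $\Lambda\to\infty$.*

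### 3.3 Arbitrary Teachers

We now drop the dominance condition. For each incorrect trajectory, define

$$U_n^\mu=\frac{t(\{p:T_p-T_n<\mu\})}\alpha,\qquad\text{and put}\qquad \Psi_\mu(z)=\frac1\alpha\sum_{n\in\mathcal N}t_ne^{-zU_n^\mu}.$$

The number $U_n^\mu$ is a placement value (Pepe and Cai, 2004). Its distribution function is the ROC curve for detecting errors by low teacher score, at margin $\mu$. Let $E_\mu(\Lambda)$ be the positive solution of

$$E=\Psi_\mu\big(\Lambda e^{\Lambda E}\big).\tag{2}$$

There is exactly one, since the right side is positive, continuous and nonincreasing in $E$.

**Theorem 3 (Two-sided bounds).** *Assume all lengths equal $L$. Put*

$$m=\min\{m_T,m_S\},\qquad m'=\min\{m_T,\;m_S-2\eta/L\},\qquad c=\frac{(\alpha/2)^{K+1}}{K-1}.$$

*For every teacher, every stationary point satisfies*

$$\alpha\,E_m(\Lambda)\le\mathrm{Err}(\pi)\le4\,E_{m'}(c\Lambda).$$

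**Remark.** At a fixed accuracy, a teacher that ranks better has smaller placement values, which raises both bounds.

Suppose $\Psi_\mu(z)\asymp z^{-\theta}$ over the relevant range of $z$. Then $B=\Lambda E$ solves $Be^{\theta B}\asymp\Lambda^{1-\theta}$. For large $\Lambda$, this gives $E\asymp\Lambda^{-\theta}$ when $\theta\ge1$ and $E\asymp(\log\Lambda)/\Lambda$ when $0<\theta<1$. A finite teacher can follow such a power law only over a bounded range, although that range may be exponential in $L$.

### 3.4 Other Gates and Noisy Verifiers

A *silent rule* assigns coefficients $A_k\in[-1,1]$ to the rollouts, treats their order symmetrically, and sets all coefficients to zero when the group has no open pair. Otherwise the coefficients may have either sign and may depend arbitrarily on the group and on both models. Stationarity is still defined by (1). Examples include HPC, its hard-gate variant, and a rule that applies a full correctness reward whenever the teacher misranks any pair in the group.

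**Theorem 4 (The cost of silence).** *Suppose $R_{m_T}(x)\le\gamma x$ on $[0,1]$, with $\gamma\in(0,1)$. For any lengths, every stationary point of every silent rule satisfies $\mathrm{Err}(\pi)\ge\ell(\gamma,\Lambda)/3$.*

One could try to offset these bounds with a very large $\lambda$. The next result shows that this is unsafe under label noise. Here each rollout's label is flipped independently with probability $\varepsilon$ before the pairs are formed. The expectation in (1) includes the flips, and $\mathrm{Err}$ still refers to the true labels.

**Theorem 5 (An error floor under noise).** *Assume equal lengths, $\rho_T=1/2$ and $0<\varepsilon\le1/(8K)$. Suppose that, for some $0\le\theta\le1/(4K)$,*

$$t(\{n:U_n^0\le u\})\ge\beta u^\theta\qquad\text{for all }u\in(0,1].$$

*Let $\tau$ be the largest teacher mass of a set of trajectories sharing one score. If $2\eta<\min\{m_SL,\ \log(1/(8K\tau))\}$, every stationary point of HPC satisfies*

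$$\mathrm{Err}(\pi)\ge\min\left\{\frac{\varepsilon}{16K(\varepsilon+\theta)},\ \Big(\frac{\beta\,e^{\Lambda\varepsilon/(8K)}}{8eK}\Big)^{1/(1-\theta)}\right\}.$$

**Remark.** The bound is nondecreasing in $\lambda$. If $\tau$ is exponentially small in $L$, it applies up to $\eta$ of order $L$. When $\theta\le\varepsilon$ and $\Lambda\varepsilon\ge8K\log(1/\beta)$, it gives error at least $1/(32K)$, however small $\beta$ and $\varepsilon$ are. The student is then worse than any teacher with $\beta<1/(32K)$.

The threshold $\rho_T=1/2$ appears in the ablations of Anonymous (2026). That paper's noise experiments use larger values of $\varepsilon$, and Theorem 5 does not cover them.

## 4 Examples

### 4.1 Teachers That Approach the Bound

Assume $m_T<\log2$ and fix an integer $J$. We partition $\{0,1\}^L$ into $2J$ blocks. Odd blocks are incorrect and have teacher mass $\beta/J$ each. Even blocks are correct and have mass $\alpha/J$ each. The teacher is uniform within each block.

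Choose numbers

$$-\log2=s_1<s_2<\dots<s_{2J}<-m_T .$$

Put $h_j=-s_j$ for odd $j$ and $h_j=-s_j-m_T$ for even $j$. Block $j\ge2$ receives $\lceil e^{h_jL}\rceil$ strings, and block $1$ receives the rest. This is possible for large $L$ because $0<h_j<\log2$ for $j\ge2$. Correct and incorrect outputs then alternate along the teacher's ranking. Appendix A.3 derives Corollary 1 from this family.

### 4.2 Removing the Gate and the Hinge

Take equal lengths and set $w_{pn}=\xi_{pn}=1$ for every pair. The tilts in (1) are nonnegative on $\mathcal P$ and nonpositive on $\mathcal N$, so $Z\ge\alpha$ and $\pi(\mathcal P)\ge\alpha$. An incorrect rollout receives coefficient $-1$ whenever the other $K-1$ rollouts are correct. Hence

$$\mathrm{Err}(\pi)\le\frac\beta\alpha\,e^{-\eta\alpha^{K-1}}.$$

For $K=2$ we have $\phi_p-\phi_n=\Lambda$, so the error is exactly $\beta/(\beta+\alpha e^\Lambda)$. At $\alpha=1/2$ and $\Lambda=20$, this is about $2\times10^{-9}$. At the same values, HPC leaves error above $3.4\%$ for every teacher satisfying the dominance condition.

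The rule $A_k=\pm1$, with the sign of the observed label, also tolerates noise. It multiplies the teacher's odds of success by $e^{2(1-2\varepsilon)\eta}$.

### 4.3 The Default Scale

For $\lambda=1$ and $K=8$, the objective analysed by Anonymous (2026) has $\Lambda=56/L$. Under dominance, a stationary point therefore removes at most a fraction $56/L$ of the teacher's error. If the KL term is instead averaged over $L$ tokens, $\lambda$ is replaced by $\lambda L$ and $\Lambda=56$. A teacher of accuracy $1/2$ that satisfies dominance then leaves error above $1.2\%$.

## 5 Conclusion

Correcting a student only when the teacher misranks a pair protects the errors to which the teacher gives low scores. Under the dominance condition, the error of HPC falls no faster than $1/\Lambda$. We identified the optimal constant and showed that the same order holds for every bounded silent rule.

These results concern stationary points of the expected update, with a sequence-level KL term and an unrestricted student. They do not address convergence time, parameter sharing across prompts, or the token-level gradient approximation common in practice (Fu et al., 2026). They are consistent with the fixed-pair theorem of Anonymous (2026). We have not measured the ranking conditions on trained models.

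## A Theoretical Details

### A.1 Setting and Basic Estimates

**Existence.** Given $\phi\in[-\eta,\eta]^{\mathcal P\cup\mathcal N}$, form $\pi\propto te^\phi$. Map $\phi$ to the set of vectors given by the second formula in (1), over all admissible hinge multipliers. This set is a nonempty subset of the same cube. It is convex because the formula is linear in the multipliers, and the correspondence has a closed graph. Kakutani's fixed-point theorem gives a stationary point of HPC, with or without label noise.

**The dominance condition.** Rank with margin $m_T$. At a boundary $x$ between two distinct values, dominance reads $R_{m_T}(x)/\alpha\le(x-R_{m_T}(x))/\beta$, which is $R_{m_T}(x)\le\alpha x$. Between consecutive boundaries, $R_{m_T}(x)-\alpha x$ first falls and then rises. Dominance is therefore equivalent to $R_{m_T}(x)\le\alpha x$ on all of $[0,1]$.

**Notation.** Fix a stationary point and put $a=\pi(\mathcal P)$, $b=\pi(\mathcal N)$ and $B=\Lambda b$. For the margin in use, write $R=R_\mu$ and spread each mass $\pi_y$ uniformly over the interval of $y$.

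Let $F(x)$ and $G(x)$ be the correct and incorrect student masses in $[0,x]$. These functions are continuous and piecewise linear. Put $f=\Lambda F$ and $g=\Lambda G$. By (1), away from the endpoints of the intervals,

$$f'=\frac\Lambda Z\,e^\phi r,\qquad g'=\frac\Lambda Z\,e^\phi(1-r).\tag{3}$$

On the interval of $n$, the function $F$ is constant. Its value $F_n$ is the correct student mass preceding $n$. On the interval of $p$, the function $b-G$ is constant. Its value $\bar G_p$ is the incorrect student mass following $p$.

**Lemma 1.** *Every stationary point of HPC with clean labels has the following properties.*

*(i) For $\mu=m_T$, we have $0\le\phi_p\le\Lambda\bar G_p$ and $0\le-\phi_n\le\Lambda F_n$. Also $Z\ge\alpha$.*

*(ii) With equal lengths, $Z\le1$ and $\pi_p\ge t_p$, and (i) also holds for $\mu=m$.*

*(iii) With equal lengths and $\mu=m'$, for $x$ in the interval of $p$,*

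$$-\phi_n\ge\eta\,\alpha^{K-2}F_n,\qquad \phi_p\ge\eta\,\bar G_p\,(a-F(x))^{K-2}.$$

*(iv) With a slack hinge and $\mu=m_T$, the bounds in (iii) hold, and*

$$-\phi_n\ge\Lambda F_n(a-F_n)^{K-2},\qquad \phi_p\ge\Lambda\sum_{n\text{ following }p}\pi_n(a-F_n)^{K-2}.$$

*Proof.* (i) The coefficient $A_1$ has the stated sign and absolute value at most one. It vanishes unless one of the other $K-1$ rollouts forms an open pair with $Y_1$. A union bound gives both upper bounds. Summing (1) over $\mathcal P$ gives $Z\ge\alpha$.

(ii) The coefficients in a group sum to zero, so $\sum_y\pi_y\phi_y=0$. Thus $-\log Z=D_{\rm KL}(\pi\|t)\ge0$, and $\pi_p\ge t_p$ follows. Equal lengths also give

$$S_p-S_n=T_p-T_n+(\phi_p-\phi_n)/L.\tag{4}$$

If $w_{pn}\xi_{pn}>0$, then $\phi_p>0$, and so $T_p-T_n<S_p-S_n\le m_S$. Only pairs with $T_p-T_n<m$ contribute, and the union bound applies with this margin.

(iii) Since $|\phi_y|\le\eta$, equation (4) shows that whenever $p$ precedes $n$, the pair is open and $\xi_{pn}=1$. The weight $w_{pn}$ is nonincreasing in $T_p$.

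Let $Y_1=n$ and condition on all other rollouts being correct, an event of probability $a^{K-1}$. If $j$ of them precede $n$, their pairs carry at least a fraction $j/(K-1)$ of the total weight. This fraction has conditional mean $F_n/a$. Hence $-\phi_n\ge\eta a^{K-2}F_n$, and $a\ge\alpha$ by (ii).

Now let $Y_1=p$. Suppose one other rollout is incorrect and follows $p$, while the remaining $K-2$ are correct with scores at least $T_p$. Then $A_1\ge1/(K-1)$. This event has probability at least $(K-1)\bar G_p(a-F(x))^{K-2}$.

(iv) With a slack hinge, the margins $m_T$ and $m'$ order every correct–incorrect pair in the same way, so (iii) applies. Suppose an open pair $(p,n)$ occupies positions $1$ and $j$ of the group, in either order. With probability $(a-F_n)^{K-2}$, all remaining rollouts are correct and follow $n$. The pair is then the only open one, and $|A_1|=1$. Given $Y_1$, these events are disjoint for different choices of $j$ and $Y_j$. Summing over the choices proves both bounds. ∎

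**Lemma 2.** *Let $W$ be positive, Lipschitz and nonincreasing, with $W(0)=1$. If $R(x)-\gamma x\le\delta$ on $[0,x_0]$, then $\int_0^{x_0}W\,(r-\gamma)\le\delta$. If $R(x)-\gamma x\ge-\delta$ on $[0,x_0]$, the integral is at least $-\delta$.*

*Proof.* Put $D(x)=R(x)-\gamma x$. Integration by parts turns the integral into $W(x_0)D(x_0)+\int_0^{x_0}(-W')D$. This is an average of values of $D$ with nonnegative weights of total mass $W(0)=1$. ∎

### A.2 Proof of Theorem 1

The proof expresses the changes in both classes through one nonincreasing weight, to which Lemma 2 applies.

*Proof.* Rank with margin $m_T$.

**Differential inequalities.** Lemma 1(i) and (3) give

$$f'\le\frac\Lambda Z\,e^{B-g}\,r,\qquad g'\ge\frac\Lambda Z\,e^{-f}(1-r).\tag{5}$$

Define

$$W=e^{-f-g},\qquad I_+=\frac\Lambda Z\int_0^1Wr,\qquad I_-=\frac\Lambda Z\int_0^1W(1-r).$$

Multiply the first inequality in (5) by $e^{-B-f}$ and the second by $e^{-g}$, and integrate. Since $f(1)=\Lambda-B$ and $g(1)=B$, we obtain

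$$e^{-B}-e^{-\Lambda}\le I_+,\qquad 1-e^{-B}\ge I_-.\tag{6}$$

**Combining the classes.** Subtract $\gamma$ times the second inequality from $1-\gamma$ times the first:

$$e^{-B}-\gamma-(1-\gamma)e^{-\Lambda}\le(1-\gamma)I_+-\gamma I_-=\frac\Lambda Z\int_0^1W\,(r-\gamma).\tag{7}$$

By Lemma 2 and $Z\ge\alpha$, the right side is at most $\Lambda\delta/\alpha$. Taking logarithms proves the main bound.

Under dominance, take $\gamma=\alpha$ and $\delta=0$. The inequalities $-\log(1-s)\ge s$ and $e^{-\Lambda}\le1/(1+\Lambda)$ give

$$\ell(\alpha,\Lambda)\ge\frac{\beta(1-e^{-\Lambda})}\Lambda\ge\frac\beta{1+\Lambda}.\qquad∎$$

### A.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* For $K=2$, the bounds in Lemma 1(i) and (iv) coincide. So (5), (6) and (7) are equalities, and Lemma 2 gives (a).

For (b), we show that the inequalities in (6) are tight up to $o(1)$. Let $\delta=\sup_{x\le x_0}|R(x)-\gamma x|$, which is $o(1/\Lambda)$. Since $\alpha\ge\gamma x_0-\delta$, both $\alpha$ and $c_1=\alpha^{K-2}/(K-1)$ are eventually bounded away from zero.

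**A first bound on the error.** Lemma 1 gives $F\ge R$ and $-\phi_n\ge c_1\Lambda F_n$. Also $R(x)\ge\gamma\min\{x,x_0\}-\delta$. Therefore

$$b\le\frac1\alpha\int_0^1e^{-c_1\Lambda R(x)}\,dx=O(1/\Lambda).$$

**Tightness of the union bounds.** Put $h=\Lambda^{-2/3}$ and call $n$ *low* if $F_n\le h$. The other incorrect trajectories have total student mass at most $e^{-c_1\Lambda h}/\alpha=o(1/\Lambda)$.

For low $n$, we have $(a-F_n)^{K-2}\ge1-K(b+h)=1-O(h)$. Lemma 1(iv) now gives, uniformly over low $n$ and all $p$,

$$-\phi_n\ge\Lambda F_n-O(\Lambda h^2)=\Lambda F_n-o(1),$$

$$\phi_p\ge\Lambda\bar G_p-O(\Lambda bh)-o(1)=\Lambda\bar G_p-o(1).$$

So the first inequality in (5) is tight up to a uniform factor $1+o(1)$. The second is tight in the same sense outside a set on which $\int g'=o(1)$. Repeating the integration that led to (6) yields

$$I_+=e^{-B}+o(1),\qquad I_-=1-e^{-B}+o(1).$$

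**The limit.** Split the integral in (7) at $x_0$. Lemma 2 and $F\ge R$ give

$$\Big|\int_0^1W\,(r-\gamma)\Big|\le\delta+W(x_0)\le\delta+e^{-\Lambda(\gamma x_0-\delta)}=o(1/\Lambda).$$

Hence $(1-\gamma)I_+-\gamma I_-\to0$, which means that $e^{-B}\to\gamma$. ∎

*Proof of Corollary 1.* Theorem 1 gives the lower bounds. For the upper bounds, use the teachers of Section 4.1.

As $L\to\infty$, the score of block $j$ tends to $-h_j$, so its value in the ranking tends to $s_j$. For large $L$ the blocks appear in the order $1,\dots,2J$. It follows that

$$-1/J\le R_{m_T}(x)-\alpha x\le0\qquad\text{on }[0,1],$$

and the dominance condition holds.

For an open pair from blocks $i<j$, the gap $T_p-T_n$ tends to $m_T+s_i-s_j$, which is strictly below $m_S$. Since $\eta=\Lambda/(K-1)$ is fixed, the hinge is slack for large $L$.

For $K=2$, apply Theorem 2(a) with $\gamma=\alpha$ and let $J\to\infty$. For general $K$, take $J=\lceil\Lambda^2\rceil$ and apply Theorem 2(b) with $\gamma=\alpha$ and $x_0=1$. ∎

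### A.4 Proof of Theorem 3

*Proof.* **Lower bound.** Rank with margin $m$. Lemma 1 gives $\pi_p\le t_pe^B/\alpha$, so $F_n\le e^BU_n^m$. Since $Z\le1$,

$$b\ge\sum_nt_ne^{-\Lambda F_n}\ge\alpha\,\Psi_m(\Lambda e^{\Lambda b}).$$

If $b\le E_m(\Lambda)$, the right side is at least $\alpha E_m(\Lambda)$ by (2). If $b>E_m(\Lambda)$, the claim is immediate.

**Upper bound.** Rank with margin $m'$ and choose $x^*$ with $G(x^*)=b/2$. Put

$$u_0=\eta(\alpha/2)^{K-2}\,b/2 .$$

Suppose $x\le x^*$ and $F(x)\le a/2$. By Lemma 1(iii), $\phi\ge u_0$ at every correct point of $[0,x]$, so $F(x)\ge e^{u_0}R(x)$. Thus, for all $x\le x^*$,

$$F(x)\ge\min\{\alpha/2,\ e^{u_0}R(x)\}.$$

On the interval of $n$, we have $R=\alpha U_n^{m'}$. At every incorrect point of $[0,x^*]$, Lemma 1(iii) therefore gives

$$-\phi_n\ge\eta\alpha^{K-1}\min\{1/2,\ e^{u_0}U_n^{m'}\}.$$

Integrating $G'$ up to $x^*$ and using $Z\ge\alpha$,

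$$\frac b2\le\Psi_{m'}\big(\eta\alpha^{K-1}e^{u_0}\big)+\frac\beta\alpha\,e^{-\eta\alpha^{K-1}/2}.\tag{8}$$

Write $\Lambda'=c\Lambda=\eta(\alpha/2)^{K+1}$ and $E=E_{m'}(\Lambda')$. We may assume $b>2E$. Then $u_0\ge\Lambda'E$ and $\eta\alpha^{K-1}\ge\Lambda'$, so the first term in (8) is at most $E$.

The second term is at most $(\beta/\alpha)e^{-4\Lambda'/\alpha}$. We compare it with $E$ in two cases.

- If $\Lambda'E\le1$, then $U_n^{m'}\le1$ and (2) give $E\ge(\beta/\alpha)e^{-e\Lambda'}$, which exceeds the second term.
- If $\Lambda'E>1$, then $e^{-s}\le1/s$ bounds the second term by $1/(4\Lambda')<E$.

In both cases (8) gives $b\le4E$. ∎

### A.5 Proof of Theorem 4

*Proof.* Rank with margin $m_T$. If $Y_1$ is correct, the group has an open pair only if another rollout is incorrect. If $Y_1=n$, it has an open pair only if another rollout is incorrect, or is correct and precedes $n$. Union bounds give

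$$|\phi_p|\le B,\qquad|\phi_n|\le B+\Lambda F_n .$$

By (3),

$$f'\le\frac\Lambda Z\,e^Br,\qquad g'\ge\frac\Lambda Z\,e^{-B-f}(1-r).$$

Put $\omega=(1-\gamma)/\gamma$. Lemma 2 with weight $e^{-f}$ gives $\int_0^1e^{-f}(1-r)\ge\omega\int_0^1e^{-f}r$. Hence

$$B=\int_0^1g'\ \ge\ \omega\,\frac\Lambda Z\,e^{-B}\int_0^1e^{-f}r\ \ge\ \omega e^{-2B}\int_0^1e^{-f}f'\ =\ \omega e^{-2B}\big(1-e^{B-\Lambda}\big).$$

Since $Be^{2B}\le(e^B-1)e^{2B}\le e^{3B}-1$, it follows that

$$e^{3B}-1\ge\omega\big(1-e^{3B-\Lambda}\big).$$

Rearranging gives $e^{-3B}\le\gamma+(1-\gamma)e^{-\Lambda}$. ∎

### A.6 Proof of Theorem 5

Mislabelled pairs push down the student's highest-scored outputs, which makes $Z$ small. Errors with low scores receive little penalty and gain mass through the factor $1/Z$.

*Proof.* Assume $b\le\varepsilon/(16K(\varepsilon+\theta))$, since otherwise there is nothing to prove. In particular, $b\le1/(8K)$.

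A pair is open exactly when its member labelled correct has a strictly lower score than its member labelled incorrect. Equation (4) holds for any two trajectories, and $2\eta<m_SL$, so every open pair has hinge multiplier one. The coefficients still sum to zero, so $Z\le1$.

**The normaliser is small.** Since $\pi_y\le e^{2\eta}t_y$, each score level has student mass at most $1/(8K)$. Adding levels from the top, we obtain a set $H$ with

$$1/(8K)\le\pi(H)\le1/(4K),$$

whose scores all exceed those outside it.

Consider $X=\sum_{k:\,Y_k\in H}A_k$. An open pair inside $H$ contributes zero to $X$. An open pair with exactly one member in $H$ contributes negatively, because that member has the higher score. So $X\le0$.

Moreover, $X=-1$ when exactly one rollout lies in $H$, it is labelled incorrect, and all others are labelled correct. This event has probability at least

$$K\varepsilon\,\pi(H)\big(1-\pi(H)-b-\varepsilon\big)^{K-1}\ge K\varepsilon\,\pi(H)\Big(1-\frac1{2K}\Big)^{K-1}\ge\frac{K\varepsilon\,\pi(H)}2 .$$

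Thus $\sum_{y\in H}\pi_y\phi_y=(\eta/K)\,\mathbb EX\le-\eta\varepsilon\,\pi(H)/2$. Jensen's inequality on $H$ gives

$$\frac1Z=\sum_y\pi_ye^{-\phi_y}\ge\frac{e^{\eta\varepsilon/2}}{8K}.\tag{9}$$

**Low-scored errors survive.** Rank with margin $0$, using the true labels. A rollout gets a positive coefficient only if another rollout is labelled incorrect. It gets a negative coefficient only if a lower-scored rollout is labelled correct. Union bounds give

$$\phi_p\le\Lambda(b+\varepsilon),\qquad-\phi_n\le\Lambda(F_n+\varepsilon b).$$

Put $z=e^{\Lambda(2b+\varepsilon)}/(bZ)$, which is at least one. The first bound and $\Lambda\le e^{\Lambda b}/b$ imply $\Lambda F_n\le zU_n^0$.

Every $n$ with $U_n^0\le1/z$ therefore has $\phi_n\ge-1-\Lambda\varepsilon b$. These trajectories have teacher mass at least $\beta z^{-\theta}$, so

$$b\ge\frac{\beta z^{-\theta}}Z\,e^{-1-\Lambda\varepsilon b}.$$

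Substitute the value of $z$ and apply (9). Since $(1-\theta)\eta\ge\Lambda/K$, we obtain

$$b^{1-\theta}\ge\frac\beta{8eK}\exp\Big(\Lambda\Big[\frac\varepsilon{2K}-\theta\varepsilon-(\varepsilon+2\theta)b\Big]\Big).$$

Finally, $\theta\varepsilon\le\varepsilon/(4K)$ by hypothesis, and $(\varepsilon+2\theta)b\le\varepsilon/(8K)$ by our assumption on $b$. The bracket is therefore at least $\varepsilon/(8K)$, which proves the theorem. ∎
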